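# Presburger Counting in Infinitely Valued G-IALCQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualified number restrictions can be added to the infinitely valued Gödel extension of ALC without leaving ExpTime. In classical description logics, even arbitrary Presburger constraints on the numbers of role successors are harmless in this sense. We determine how much of this survives under Gödel semantics. We extend G-IALCQ by a fixed finite set of Presburger quantifiers, which are applied to weighted sums of successor counts and interpreted through the Gödel residuum. Over finitely branching models and with numbers in binary, local consistency is then ExpTime-complete, NExpTime-complete, or Ackermann-hard, and we identify the case for every such set. The first case covers only Boolean combinations of thresholds, which number restrictions can already express. The quantifier "at most as many as" makes the problem Ackermann-complete, and a ternary variant makes it undecidable, even without a TBox.

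## 1 Introduction

Counting is among the most useful features of description logics (DLs). The number restrictions of ALCQ compare a number of role successors with a constant. Presburger constraints go further: they can state that a number is even, or that a patient has at most as many worsening symptoms as improving ones. Classically, this costs nothing in worst-case complexity. Concept satisfiability stays in PSpace [Demri and Lugiez, 2010], and in ExpTime in the presence of general concept inclusions (GCIs) [Baader, 2017; Kupke et al., 2022].

Fuzzy DLs allow vague concepts like *Worsening* to hold to a degree in $[0,1]$. Under Gödel semantics, only the order of these degrees matters, which led to an ExpTime procedure for the logic G-IALC [Borgwardt et al., 2014]. Borgwardt and Peñaloza [2015] added number restrictions. They proved that local consistency in the resulting logic G-IALCQ is ExpTime-complete, using a polynomial reduction to classical ALCQ. Their later work treats further role constructors and nominals, but keeps the same form of counting [Borgwardt and Peñaloza, 2017].

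One may expect their reduction to extend to Presburger constraints, with a classical Presburger DL as its target. Such DLs even remain in ExpTime when individuals carry rational numbers that can be compared along roles [Baader et al., 2025]. There is also a natural semantics. The values of ${\ge}n\,r.C$ for $n=1,2,\dots$ form the fuzzy cardinality known as FGCount [Zadeh, 1983]; see also [Gottwald, 1980]. The statement "at most as many $C$ as $D$" then receives the value
$$\inf_{n\ge1}\big({\ge}n\,r.C\to{\ge}n\,r.D\big),\tag{1}$$
and every other Presburger relation can be read in the same way. Fuzzy quantifiers with a different semantics were introduced into DLs by Sánchez and Tettamanzi [2006].

In this paper, we show that this expectation fails for every quantifier that is not a Boolean combination of thresholds, unless ExpTime = NExpTime. We fix a finite set of Presburger quantifiers and allow weighted sums of counts as their arguments. As usual for Presburger DLs, models are finitely branching and numbers are written in binary. Local consistency then falls into one of three cases.

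| Quantifiers | Example | Complexity |
|---|---|---|
| all are Boolean combinations of thresholds | $3\le x\le5$ | ExpTime-complete |
| otherwise, if all are *tame* (Section 2) | $x$ even; $x\ne y$ | NExpTime-complete |
| otherwise | $x\le y$ | Ackermann-hard |

Within the last case, the constructor (1) gives an Ackermann-complete problem, and the quantifier $\min\{x,y\}\le z$ gives an undecidable one. All lower bounds beyond ExpTime hold for a single assertion of role depth one and an empty TBox.

The closest earlier result is due to Hofman and Lasota [2018], who showed that solving linear equations with ordered data over $\mathbb N$ is equivalent to Petri net reachability. We borrow two of their ideas: using the order as time, and splitting simultaneous events into minimal solutions of a linear system. Our setting adds an obstacle, since a small role degree truncates the values of a successor and can erase their order. We overcome it with the involutive negation. The classification further needs a structural lemma on Presburger sets, a tiling construction, and a Ramsey argument.

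## 2 Preliminaries

Concepts of G-IALCQ are built from concept names and $\top$ using $\neg C$, $C\sqcap D$, $C\to D$, $\forall r.C$, and ${\ge}n\,r.C$ with $n\ge1$. We write $\bot$ for $\neg\top$ and $C\sqcup D$ for $\neg(\neg C\sqcap\neg D)$. The Gödel residuum $x\Rightarrow y$ is $1$ if $x\le y$, and $y$ otherwise.

An interpretation over a domain $\Delta$ maps concept names to functions $\Delta\to[0,1]$, role names to functions $\Delta^2\to[0,1]$, and individual names to elements. We omit it from the notation. The constructors $\top,\neg,\sqcap,\to$ are interpreted by $1$, $1-x$, $\min$, and $\Rightarrow$, and
$$(\forall r.C)(d)=\inf_e\big(r(d,e)\Rightarrow C(e)\big),\qquad({\ge}n\,r.C)(d)=\sup_{e_1,\dots,e_n\text{ distinct}}\ \min_i\min\{r(d,e_i),C(e_i)\}.$$
Here $\inf\emptyset=1$ and $\sup\emptyset=0$. We call $e$ an *$r$-successor* of $d$ if $r(d,e)>0$.

All interpretations in this paper are *finitely branching*: each element has finitely many $r$-successors for each $r$. For G-IALCQ itself, this yields the same consistent ontologies as the witnessed models used by Borgwardt and Peñaloza. A witnessed model can be unravelled keeping only the relevant witnesses, and infinitely many disjoint copies of a finitely branching model form a witnessed one.

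A *local ontology* $\mathcal O$ consists of an ABox and a TBox. The ABox is a finite set of assertions $\langle a{:}C\bowtie q\rangle$ and $\langle a{:}C\bowtie a{:}D\rangle$ about one individual $a$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $q\in[0,1]$ is rational. The TBox is a finite set of GCIs $\langle C\sqsubseteq D\ge q\rangle$, which require $C(d)\Rightarrow D(d)\ge q$ for all $d$. *Local consistency* asks whether $\mathcal O$ has a model.

We now add quantifiers. A *term* has the form $t=b+\sum_i a_i\cdot\#r_i.C_i$ with $a_i,b\in\mathbb N$. Its value at an element $d$ and a *level* $p\in(0,1]$ is
$$t[p]:=b+\sum_i a_i\cdot\big|\{e\mid\min\{r_i(d,e),C_i(e)\}\ge p\}\big|.$$
A *quantifier* is a Presburger-definable set $Q\subseteq\mathbb N^k$. For a fixed finite set $\Gamma$ of quantifiers, the logic G-IALCQ$[\Gamma]$ has the additional concepts $Q(\bar t)$, where $Q\in\Gamma$ and $\bar t=(t_1,\dots,t_k)$ is a tuple of terms. They are interpreted by
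$$Q(\bar t)(d):=\inf\{p\in(0,1]\mid\bar t[p]\notin Q\}.$$
All numbers in the input are written in binary.

Each $t[\cdot]$ is a non-increasing, left-continuous step function with finitely many steps. Hence:

$(\ast)$ $Q(\bar t)$ has value $q$ iff $\bar t[p]\in Q$ for all levels $p\le q$ and, in case $q<1$, we have $\bar t[p]\notin Q$ for all $p$ slightly above $q$.

We use infix notation for familiar quantifiers. The concept $\#r.C\ge n$ is equivalent to ${\ge}n\,r.C$, and $\#r.\top\le\#r.C$ is equivalent to $\forall r.C$. Moreover, $\#r.C\le n$ is the at-most restriction of Bobillo et al. [2012].

In general, the semantics agrees with spelling out $Q$ by thresholds and evaluating the result in Gödel logic. To state this, call a set $\prod_i[l_i,h_i)\subseteq\mathbb N^k$ with $h_i\le\infty$ a *box*, and read $t\ge\infty$ as $\bot$.

**Lemma 1.** *If $\mathbb N^k\setminus Q$ is the union of a family of boxes, then the value of $Q(\bar t)$ is the infimum, over these boxes, of the values of*
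$$\big((t_1\ge l_1)\sqcap\dots\sqcap(t_k\ge l_k)\big)\to\big((t_1\ge h_1)\sqcup\dots\sqcup(t_k\ge h_k)\big).$$

*Proof.* We have $t[p]\ge c$ iff the concept $t\ge c$ has value at least $p$. If the two sides of the implication have values $x$ and $y$, then $\bar t[p]$ therefore lies in the box iff $y<p\le x$. The infimum of these levels is $x\Rightarrow y$. ∎

In particular, $\#r.C\le\#r.D$ has the value (1). Similarly, for
$$\mathsf{Min}:=\{(x,y,z)\mid\min\{x,y\}\le z\},$$
the concept $\mathsf{Min}(\#r.B,\#r.C,\#r.D)$ has the value $\inf_n(({\ge}n\,r.B\sqcap{\ge}n\,r.C)\to{\ge}n\,r.D)$.

A *block* is the intersection of a box with a coset of a subgroup of $\mathbb Z^k$. We call a quantifier $Q$

- a *threshold* quantifier if $\mathbb N^k\setminus Q$ is a finite union of boxes;
- *tame* if $\mathbb N^k\setminus Q$ is a finite union of blocks;
- *conjunctive* if $Q=\{x\mid\exists y\in\mathbb N^l.\ Mx+M'y=c\}$ for integer matrices $M,M'$ and an integer vector $c$.

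Threshold quantifiers are tame, and so are "$x$ is even" and $x\ne y$. Every conjunction of linear inequalities and congruences is conjunctive.

The Presburger-definable sets are exactly the finite unions of *linear sets* $c+\mathbb Na_1+\dots+\mathbb Na_l$ with *base* $c\in\mathbb N^k$ and *periods* $a_j\in\mathbb N^k$ [Ginsburg and Spanier, 1966]. Such a representation is computable in elementary time, and existential Presburger arithmetic is in NP; see [Haase, 2018]. Hardness for the class Ackermann refers to primitive recursive reductions, and it excludes primitive recursive decision procedures [Schmitz, 2016].

## 3 Hardness of Local Consistency

We first show that a quantifier which goes beyond thresholds can compare two numbers, at least weakly.

**Lemma 2.** *Let $Q\subseteq\mathbb N^k$ be a quantifier.*

*(a) If $Q$ is not a threshold quantifier, then there are $b,u,u'\in\mathbb N^k$ such that, for all $x,y\in\mathbb N$, the vector $b+xu+yu'$ is in $Q$ if $x=y$, and is not in $Q$ if $x=y+1$.*

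*(b) If $Q$ is not tame, then the same holds with $x>y$ in place of $x=y+1$.*

*Proof.* (a) Let $e_i$ be the $i$-th unit vector. Suppose that there is a $T$ such that $z\in Q\Leftrightarrow z+e_i\in Q$ for all $z,i$ with $z_i\ge T$. Then membership in $Q$ depends only on the numbers $\min\{z_i,T\}$, so $Q$ is a threshold quantifier. Hence, for some $i$, one of the Presburger sets
$$\{z\in Q\mid z+e_i\notin Q\},\qquad\{z\notin Q\mid z+e_i\in Q\}$$
is unbounded in coordinate $i$. It thus contains a set $c+\mathbb Ng$ with $g_i\ge1$. In the first case, take $(b,u,u')=(c,e_i,g-e_i)$. In the second, take $(b,u,u')=(c+e_i,g-e_i,e_i)$.

(b) Call a set *covered* if it is contained in a finite union of blocks disjoint from $Q$. Since the complement of $Q$ is not covered, it contains a linear set $L=c+\mathbb Na_1+\dots+\mathbb Na_l$ that is not covered. Choose one with $l$ minimal. Singletons are blocks, so $l\ge1$. Let $u:=\sum_ja_j$, let $I:=\{i\mid u_i>0\}$, and let $\Lambda$ be the group generated by the $a_j$. For $T\in\mathbb N$, consider the block
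$$B_T:=(c+\Lambda)\cap\{z\in\mathbb N^k\mid z_i\ge T\text{ for all }i\in I\}.$$
Every point of $L\setminus B_T$ uses some period fewer than $T$ times. Thus $L\setminus B_T$ lies in finitely many linear subsets of $L$ with $l-1$ periods, and is covered by minimality. Since $L$ is not covered, $B_T$ must meet $Q$.

Write $Q\cap(c+\Lambda)$ as a finite union of linear sets. One of them meets every $B_T$. Let $b_0$ be its base and $g$ the sum of its periods. Then $b_0+\mathbb Ng\subseteq Q\cap(c+\Lambda)$, and $g_i\ge1$ for all $i\in I$.

For each $n$, the vector $b_0+ng-c$ is an integer combination of the $a_j$. Hence $b_0+ng+mu\in L$ for all large $m$, and
$$f(n):=\max\{m\in\mathbb N\mid b_0+ng+mu\in Q\}$$
is well-defined. The graph of $f$ is an infinite Presburger set, so it contains a set $(n_0,m_0)+\mathbb N(\alpha,\beta)$ with $(\alpha,\beta)\ne(0,0)$. As $f$ is a function, $\alpha\ge1$. After replacing $(\alpha,\beta)$ by a multiple, $u':=\alpha g+\beta u-u$ is non-negative. For $b:=b_0+n_0g+m_0u$, we obtain
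$$b+xu+yu'=b_0+(n_0+y\alpha)g+\big(f(n_0+y\alpha)+x-y\big)u.$$
The claim follows from the definition of $f$. ∎

Given such vectors and two terms $t,t'$, we define
$$t\approx t'\ :=\ Q(b+tu+t'u')\sqcap Q(b+t'u+tu'),$$
where the arguments are formed componentwise. This concept has value $1$ if $t[p]=t'[p]$ at all levels. Conversely, if it has value $1$, then at all levels $|t[p]-t'[p]|\ne1$ in case (a), and $t[p]=t'[p]$ in case (b).

The weak comparison of case (a) is already enough to copy distinct truth degrees. The *spectrum* of a term $\sum_i\#r_i.C_i$ at $d$ is the multiset of the positive numbers $\min\{r_i(d,e),C_i(e)\}$, taken over all $i$ and $e$. The value of the term at level $p$ is the number of entries that are at least $p$.

**Lemma 3.** *Let $t,t'$ be terms of this form such that $t\approx t'$ has value $1$ and the spectrum of $t$ has no repeated entry. Then either the two spectra are equal, or that of $t'$ has more entries.*

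*Proof.* Let $p_1>\dots>p_m$ be the numbers occurring in either spectrum. Put $\delta_0:=0$ and $\delta_j:=t'[p_j]-t[p_j]$. Then $\delta_j\ge\delta_{j-1}-1$ and $|\delta_j|\ne1$. If all $\delta_j$ vanish, the spectra are equal. Otherwise, the first non-zero $\delta_j$ is at least $2$, and by induction so are all later ones. Finally, $\delta_m$ is the difference between the sizes of the spectra. ∎

Both reductions below use two abbreviations. First, $\neg(C\to D)\to\bot$ has value $1$ if the value of $C$ is at most that of $D$, and $0$ otherwise. Every Boolean combination $\varphi$ of such comparisons is therefore expressed by a two-valued concept $[\varphi]$. This includes comparisons with $0$ and $1$, and also with $\frac12$, since $X\ge\frac12$ iff $\neg X\le X$. The concept $\forall r.[\varphi]$ has value $1$ iff all $r$-successors satisfy $\varphi$.

Second, let ${=}n\,r.C:={\ge}n\,r.C\sqcap\neg{\ge}(n+1)\,r.C$. It has value $1$ iff the spectrum of $\#r.C$ consists of exactly $n$ ones.

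For case (a), we use the NExpTime-complete torus tiling problem [Börger et al., 1997]. An instance consists of a finite set of tiles, binary relations $R_1,R_2$ on it, and tiles $\theta_0,\dots,\theta_{n-1}$. It asks for an assignment of tiles to $(\mathbb Z/2^n\mathbb Z)^2$ that puts $\theta_i$ at $(i,0)$ for $i<n$, and under which the tiles at $x$ and $x+e_j$ are always related by $R_j$.

Let $\mathcal B$ be a set of concept names consisting of $2n$ position bits and one name per tile. Each $B\in\mathcal B$ has copies $B^1,B^2$. We also use concept names $X,Y,Z,U_1,U_2$ and roles $r_0,\dots,r_{2n}$, and write $r$ for $r_{2n}$. A formula $\varphi$ of polynomial size can state the following:

- $U_1,U_2>0$, and all $B,B^1,B^2$ have values in $\{0,1\}$;
- the names $B$ encode a position $x$ and a single tile $\theta$, which respect the initial condition;
- for $j=1,2$, the names $B^j$ encode $x+e_j$ and a single tile $\theta'$ with $(\theta,\theta')\in R_j$.

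Let $C_{\mathrm{til}}$ be the conjunction of these concepts:

- **(T1)** ${=}2^i\,r_i.\top$ and $\forall r_i.[X>Y>Z>0]$, for $0\le i\le2n$;
- **(T2)** $\#r_i.X+\#r_i.Y\approx\#r_{i+1}.X$ and $\#r_i.Y+\#r_i.Z\approx\#r_{i+1}.Z$, for $0\le i<2n$;
- **(T3)** $\forall r.[\varphi]$;
- **(T4)** $\#r.(B\sqcap X)\approx\#r.(B^j\sqcap U_j)$ and $\#r.(\neg B\sqcap X)\approx\#r.(\neg B^j\sqcap U_j)$, for $B\in\mathcal B$ and $j=1,2$.

The first two lines create $4^n$ distinct degrees by repeated bisection. The last line uses these degrees as pointers between successors.

**Lemma 4.** *The assertion $\langle a{:}C_{\mathrm{til}}\ge1\rangle$ has a model iff the tiling instance has a solution.*

*Proof.* Consider a model. By (T1), $a$ has exactly $2^i$ many $r_i$-successors, all with role degree $1$. We show by induction on $i$ that their pairs of $X$- and $Z$-values are $(p_0,p_1),\dots,(p_{2^i-1},p_{2^i})$ for some $p_0>\dots>p_{2^i}>0$.

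This is clear for $i=0$. If it holds for $i$, then inserting the $Y$-values gives a sequence $q_0>\dots>q_N$ with $N=2^{i+1}$. The left-hand terms of (T2) have the spectra $\{q_0,\dots,q_{N-1}\}$ and $\{q_1,\dots,q_N\}$. The right-hand spectra also have $N$ entries each. By Lemma 3, these two sets are thus the $X$-values and the $Z$-values of the $r_{i+1}$-successors. Since $X>Z$, the successor with $Z=q_1$ has $X=q_0$, the one with $Z=q_2$ then has $X=q_1$, and so on. This completes the induction. In particular, the $4^n$ many $r$-successors have distinct $X$-values.

Now fix $B$ and $j$. The two left-hand spectra in (T4) have $4^n$ entries in total, as do the two right-hand ones. By Lemma 3, corresponding spectra are equal. Hence every $r$-successor $e$ has a unique $r$-successor $e'$ of $a$ associated with it by $X(e')=U_j(e)$, and $B(e')=B^j(e)$. The element $e'$ does not depend on $B$.

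By (T3), the set of encoded positions is therefore closed under adding $e_1$ and $e_2$. So all $4^n$ positions occur, each exactly once, and the encoded tiles form a solution.

Conversely, given a solution, use disjoint sets of successors for the roles $r_i$, all with role degree $1$. Divide $[\frac12,1]$ into $2^i$ equal intervals. Their upper ends, midpoints, and lower ends serve as the values of $X$, $Y$, and $Z$ at the $r_i$-successors. Identify the $r$-successors with the positions, label them according to the solution, and set $U_j(x):=X(x+e_j)$. Then (T1) and (T3) hold, and all compared spectra are equal. ∎

For case (b), we use *counter machines*. Such a machine $\mathcal M$ has finitely many states, including $s_0\ne s_f$, finitely many counters over $\mathbb N$, and instructions $(s,\mathit{op},c,s')$. An instruction leads from $s$ to $s'$ and increments, decrements, or zero-tests the counter $c$. The machine *accepts* if it has a computation from $s_0$ to $s_f$ that starts and ends with all counters zero. Acceptance is undecidable [Minsky, 1967]. Without zero tests, it is equivalent to Petri net reachability, and is Ackermann-hard [Czerwiński and Orlikowski, 2021; Leroux, 2021].

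For this reduction, $\approx$ may be any construction that has value $1$ exactly when its two terms agree at all levels. Lemma 2(b) provides one. So does $(t\le t')\sqcap(t'\le t)$, and $t\le t'$ is equivalent to $\mathsf{Min}(t,t,t')$.

We view states and counters as *places* that hold tokens. Every successor has one of the following *kinds*.

| Kind | Takes a token from | Puts a token on |
|---|---|---|
| instruction $(s,\mathit{op},c,s')$ | $s$, and $c$ if it decrements | $s'$, and $c$ if it increments |
| $\mathsf{idle}_c$, for a counter $c$ | $c$ | $c$ |
| $\mathsf{start}$ | no place | $s_0$ |
| $\mathsf{stop}$ | $s_f$ | no place |

Time runs from $1$ down to $\frac12$. A successor takes its tokens at time $X$ and puts its tokens at time $Y$.

We use one concept name $A_\kappa$ for each kind $\kappa$. For a place $P$, let $\mathit{Take}_P$ and $\mathit{Put}_P$ be the disjunctions of the names of the kinds that take from $P$ and put on $P$, respectively. Let $\mathit{Ins}$ be the disjunction for all instructions, and let $\mathit{Inc}_c,\mathit{Dec}_c,\mathit{Zero}_c$ be those for the three sorts of instructions on $c$. Let $\psi$ state that exactly one $A_\kappa$ has value $1$, that the others have value $0$, and that

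- $X>Y\ge\frac12$ for instructions and idle kinds;
- $Y=1$ for $\mathsf{start}$, and $X=\frac12$ for $\mathsf{stop}$.

The concept $C_{\mathcal M}$ is the conjunction of:

- **(M1)** $\forall r.[\psi]$, ${=}1\,r.A_{\mathsf{start}}$, and ${=}1\,r.A_{\mathsf{stop}}$;
- **(M2)** $\#r.(\mathit{Take}_P\sqcap X)\approx\#r.(\mathit{Put}_P\sqcap Y)$, for all places $P$;
- **(M3)** $\#r.(\mathit{Ins}\sqcap\neg Y)\approx\#r.\big((\mathit{Ins}\sqcap\neg X)\sqcup(A_{\mathsf{stop}}\sqcap X)\big)$;
- **(M4)** $\mathsf{Min}\big(\#r.(D_1\sqcup D_4),\,\#r.(D_2\sqcup D_3),\,\#r.(D_2\sqcup D_4)\big)$, for each counter $c$ that has a zero test.

In the last line, $D_1:=\mathit{Zero}_c\sqcap X$, $D_2:=\mathit{Zero}_c\sqcap Y$, $D_3:=\mathit{Inc}_c\sqcap X$, and $D_4:=\mathit{Dec}_c\sqcap X$. Since kinds are disjoint, (M4) says that at every level $p$,
$$\#r.D_1[p]\le\#r.D_2[p]\quad\text{or}\quad\#r.D_3[p]\le\#r.D_4[p].\tag{2}$$

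The purpose of (M3) is to control the role degrees. Without it, a successor with $r(a,e)\le Y(e)$ would take and put its tokens at the same level, and could consume its own output.

**Lemma 5.** *The assertion $\langle a{:}C_{\mathcal M}\ge1\rangle$ has a model iff $\mathcal M$ accepts.*

*Proof.* Consider a model, and write $\lambda(e):=r(a,e)$. Summing (M2) over all states at a level $p\in(\frac12,1]$ shows that exactly one instruction successor $e$ satisfies
$$\lambda(e)\ge p\quad\text{and}\quad Y(e)<p\le X(e).\tag{3}$$
For $p\in(\frac12,1)$, evaluating (M3) at level $1-p$ shows that exactly one instruction successor $e$ satisfies
$$\lambda(e)\ge1-p\quad\text{and}\quad Y(e)\le p<X(e).\tag{4}$$

Let $F$ be the set of instruction successors with $\lambda\ge\frac12$. Take $e\in F$ and a level $p\in(Y(e),X(e))$ that is not the $X$-value of any successor. Both $e$ and the successor given by (3) satisfy (4). They therefore coincide, and $\lambda(e)\ge p$. Letting $p$ approach $X(e)$ yields $\lambda(e)\ge X(e)$.

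By (3), the intervals $(Y(e),X(e)]$ for $e\in F$ now partition $(\frac12,1]$. We can thus write $F=\{e_1,\dots,e_m\}$ with $X(e_i)=p_{i-1}$ and $Y(e_i)=p_i$, where $1=p_0>\dots>p_m=\frac12$. No other instruction successor is counted at a level $p\ge\frac12$. Comparing the entries $p_0,\dots,p_m$ of the spectra in (M2), for each state, shows that the instructions of $e_1,\dots,e_m$ form a path from $s_0$ to $s_f$.

Fix a counter $c$, and let $c_i$ be the number of its increments minus the number of its decrements among $e_1,\dots,e_i$. At every level, the idle successors contribute at least as much to the left of (M2) as to the right. Level $p_{i-1}$ therefore gives $c_i\ge0$. At level $\frac12$ they contribute equally, which gives $c_m=0$. If $e_i$ tests $c$ for zero, then the first alternative of (2) fails at level $p_{i-1}$, and the second gives $c_i\le0$. Hence the path is an accepting computation.

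Conversely, consider an accepting computation of length $m$, in which counter $c$ has value $c_i$ after $i$ steps. Choose $1=p_0>\dots>p_m=\frac12$. We give $a$ one start and one stop successor. For each step $i$, we add one successor for its instruction and, for each counter $c$, $\min\{c_{i-1},c_i\}$ successors of kind $\mathsf{idle}_c$. The successors for step $i$ have $X=p_{i-1}$ and $Y=p_i$. All role degrees are $1$.

Then (M1) holds. Both spectra in (M2) contain each $p_i$ as often as $P$ has tokens after $i$ steps. Both spectra in (M3) are $\{1-p_1,\dots,1-p_m\}$. The first alternative of (2) fails only for $p\in(p_i,p_{i-1}]$ where step $i$ tests $c$, and there the second holds because $c_i=0$. ∎

## 4 Deciding Local Consistency

Let $\mathcal O$ be a local G-IALCQ$[\Gamma]$ ontology. We treat number restrictions as concepts of the form $Q(\bar t)$. Their quantifiers are conjunctive, and their complements are single blocks. Let $\mathrm{sub}(\mathcal O)$ be the set of subconcepts of $\mathcal O$, including those inside terms. Let $\mathcal V_{\mathcal O}$ be the closure under $x\mapsto1-x$ of the degrees in $\mathcal O$ together with $0,\frac12,1$.

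We first reduce the problem to the successors of one element, using order types as in [Borgwardt et al., 2014]. A *valuation* is a map $v\colon\mathrm{sub}(\mathcal O)\to[0,1]$ that respects $\top,\neg,\sqcap,\to$ and satisfies the GCIs. A *record* is a triple $(r,\lambda,w)$ consisting of a role of $\mathcal O$, a degree $\lambda\in(0,1]$, and a valuation $w$. It describes one successor. A finite family of records determines a value for every concept $\forall r.C$ or $Q(\bar t)$ in $\mathrm{sub}(\mathcal O)$. The family *fits* $v$ if these values agree with $v$.

A *symmetry* is an increasing bijection $f$ of $[0,1]$ with $f(1-x)=1-f(x)$. A *type* is an orbit of valuations under the symmetries that fix $\mathcal V_{\mathcal O}$ pointwise. By piecewise linear interpolation, the type of $v$ is determined by the order among the numbers $v(C)$, the numbers $1-v(C)$, and the elements of $\mathcal V_{\mathcal O}$. Spacing values evenly gives a rational representative of polynomial size. All types can thus be listed in exponential time. A family of records is *over* a set $W$ of types if all its valuations have types in $W$.

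**Lemma 6.** *$\mathcal O$ has a model iff there is a set $W$ of types such that some type in $W$ satisfies the ABox, and the representative of each type in $W$ is fitted by a family over $W$.*

*Proof.* A symmetry $f$ that fixes $\mathcal V_{\mathcal O}$ preserves valuations and satisfaction of the ABox. It also preserves fitting, because it commutes with $\Rightarrow$ and turns counts at level $p$ into counts at level $f(p)$. The choice of representatives is therefore irrelevant.

Given a model, let $W$ consist of the types of its elements. Given $W$, start with a root whose valuation has its type in $W$ and satisfies the ABox. Repeatedly attach to each node one child for every record of a fitting family over $W$. The resulting tree is finitely branching. By induction on concepts, the values at each node are those of its valuation, so the tree is a model. ∎

We now fix $v$ and $W$, and describe the fitting families as runs of a transition system. Put $\hat x:=\max\{x,1-x\}$. The *pivots* are the numbers $\hat x$ with $x$ in $\mathcal V_{\mathcal O}$ or in the range of $v$. We list them as $1=\pi_0>\dots>\pi_\ell=\frac12$, and call the open interval $(\pi_j,\pi_{j-1})$ *band $j$*, for $1\le j\le\ell$.

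The *marks* of a record $(r,\lambda,w)$ are $\hat\lambda$ and the numbers $\widehat{w(C)}$. Its *profile* is its orbit under the symmetries that fix all pivots. Like types, profiles can be listed in exponential time. We keep only those profiles for which the type of $w$ is in $W$ and $\lambda\Rightarrow w(C)\ge v(\forall r.C)$ holds for all value restrictions over the role $r$ of the record.

A profile $\tau$ determines the number $m_j(\tau)$ of distinct marks in band $j$, which is at most $K:=|\mathrm{sub}(\mathcal O)|+1$. By interpolation, these marks can be moved to any $m_j(\tau)$ points of the band, independently for each $j$, without changing the profile.

Let $p$ be a point of band $j$ that is not a mark. The *stage* of a record at $p$ is the number of its marks in this band above $p$. Profile and stage determine how $\lambda$ and all $w(C)$ compare to $p$ and to $1-p$.

A *configuration* $z$ for band $j$ assigns a natural number to each pair $(\tau,s)$ with $0\le s\le m_j(\tau)$. It counts the records with profile $\tau$ and stage $s$. For each term $t$, the numbers $t[p]$ and $t[1-p]$ are then given by affine functions $t_j^+(z)$ and $t_j^-(z)$.

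A *step* moves $\mu(\tau,s)\le z(\tau,s)$ records from stage $s$ to stage $s+1$, simultaneously for all $\tau$ and all $s<m_j(\tau)$. We write its result as $z+E\mu$, where $E$ is an integer matrix, and we allow $\mu=0$. A *run* is a finite sequence of steps. Along every run, $t_j^+$ is non-decreasing and $t_j^-$ is non-increasing. For a vector $n$ of natural numbers indexed by the profiles, let $\alpha_j(n)$ and $\omega_j(n)$ be the configurations with $n(\tau)$ records of each profile $\tau$, all at stage $0$ and all at stage $m_j(\tau)$, respectively.

Let $S_j$ be the set of configurations $z$ such that, for all $Q(\bar t)\in\mathrm{sub}(\mathcal O)$ and $q=v(Q(\bar t))$,
$$\bar t_j^{\,+}(z)\in Q\ \text{ if }\pi_{j-1}\le q,\qquad\bar t_j^{\,-}(z)\in Q\ \text{ if }1-\pi_j\le q.$$
Let $\Phi(n)$ state, for the same concepts and all bands $j$, that
$$\bar t_j^{\,+}(\omega_j(n))\notin Q\ \text{ if }q=\pi_j,\qquad\bar t_j^{\,-}(\alpha_j(n))\notin Q\ \text{ if }q=1-\pi_{j-1}.$$
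In addition, for each $\forall r.C$ with $v(\forall r.C)<1$, the formula $\Phi(n)$ requires $n(\tau)>0$ for some profile $\tau$ with role $r$ and $(\lambda\Rightarrow w(C))=v(\forall r.C)$.

**Lemma 7.** *Some family over $W$ fits $v$ iff there are a vector $n$ satisfying $\Phi$ and, for each band $j$, a run from $\alpha_j(n)$ to $\omega_j(n)$ that stays in $S_j$.*

*Proof.* A fitting family over $W$ uses only the profiles we kept. Consider any family with $n(\tau)$ records of each such profile $\tau$. As $p$ decreases through band $j$, its configurations form a run from $\alpha_j(n)$ to $\omega_j(n)$, with one step for each mark.

Conversely, all tuples of such runs arise in this way, up to steps with $\mu=0$. To see this, take $n(\tau)$ records of each profile. In each band, choose which records move in each step, and assign decreasing points of the band to the steps. A record of profile $\tau$ moves in exactly $m_j(\tau)$ different steps. We use the corresponding points as its marks.

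It remains to compare the conditions. The value restrictions get their values from $v$ exactly when the last part of $\Phi$ holds, because of the restriction on profiles.

For $Q(\bar t)$ we use $(\ast)$. By left-continuity, it suffices to check $\bar t[p]\in Q$ at all but finitely many levels below $q$. Since $\hat q$ is a pivot, each band and each mirror image of a band lies entirely below or entirely above $q$. The first half of $(\ast)$ therefore says that the runs stay in the sets $S_j$.

If $q=\pi_j$ with $j\ge1$, then the levels slightly above $q$ correspond to the last configuration of band $j$. If $q=1-\pi_{j-1}$, then they correspond to the mirror image of the first. These cases cover all $q<1$, so the second half of $(\ast)$ is the remaining part of $\Phi$. ∎

For tame quantifiers, long runs can be shortened.

**Lemma 8.** *Let all quantifiers in $\Gamma$ be tame. If two configurations are connected by a run in $S_j$, then they are connected by one whose length is at most exponential in the size of $\mathcal O$.*

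*Proof.* The complement of $S_j$ is a union of polynomially many sets $N_1,\dots,N_h$. Each has the form $\{z\mid\bar t_j^{\,+}(z)\in B\}$ or $\{z\mid\bar t_j^{\,-}(z)\in B\}$ for a block $B$. Let $z_0,\dots,z_L$ be a shortest run in $S_j$ between the two configurations, and let $\mu_a$ be the sum of its first $a$ step vectors.

For $a<b$, we reschedule the moves between $z_a$ and $z_b$ in order of stage. Let $\eta:=\mu_b-\mu_a$, let $\eta^{<s}$ keep only the entries of $\eta$ for stages below $s$, and put
$$z_{ab}^s:=z_a+E\eta^{<s}\qquad(0\le s\le K).$$
These configurations form a run of length $K$ from $z_a$ to $z_b$. Indeed, with $\eta(\tau,-1):=0$, we have for $s<m_j(\tau)$
$$z_{ab}^s(\tau,s)=z_a(\tau,s)+\eta(\tau,s-1)=z_b(\tau,s)+\eta(\tau,s)\ge\eta(\tau,s).$$

Consider the indices in $\{0,\dots,L\}$ that are divisible by $K+1$. For any two of them, $a<b$, the rescheduled run must leave $S_j$, by minimality of $L$. Colour $\{a,b\}$ by a pair $(i,s)$ with $0<s<K$ and $z_{ab}^s\in N_i$.

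Suppose that $a<b<c$ form a triangle of one colour $(i,s)$. By the definition of the rescheduled runs,
$$z_b=z_{ab}^s+z_{bc}^s-z_{ac}^s.$$
The terms defining $N_i$ are affine, and cosets are closed under $x+y-z$. So the values of these terms at $z_b$ lie in the coset of the block. Moreover, there is a run from $z_{ab}^s$ through $z_b$ to $z_{bc}^s$. Each term is monotone along it, so the values at $z_b$ also lie in the box of the block. Thus $z_b\in N_i$, which contradicts $z_b\in S_j$.

Every edge colouring of the complete graph on $3\kappa!$ vertices with $\kappa$ colours has a monochromatic triangle [Greenwood and Gleason, 1955]. Hence $L<3(K+1)(hK)!$. ∎

For conjunctive quantifiers, we instead split steps into small pieces, following Hofman and Lasota [2018].

**Lemma 9.** *If all quantifiers in $\Gamma$ are conjunctive, then deciding the condition of Lemma 7 is in Ackermann.*

*Proof.* We can write $S_j=\{z\mid\exists y\in\mathbb N^l.\ Mz+M'y=c\}$. Consider the homogeneous system
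$$ME\mu+M'y'-M'y=0$$
in the non-negative integer unknowns $(\mu,y,y')$. Every solution is a sum of minimal non-zero solutions, and the finitely many minimal ones can be computed in elementary time [Pottier, 1991].

We build a Petri net whose markings are the pairs $(z,y)$, with one transition for each minimal solution. This transition takes $\mu(\tau,s)$ tokens from each place $(\tau,s)$ and puts them on $(\tau,s+1)$. On the remaining places, it consumes $y$ and produces $y'$. Every firing performs a step on $z$ and preserves $Mz+M'y$.

Conversely, take a step $\mu$ from $z$ to $z'$ in $S_j$, and let $y,y'$ witness that $z,z'\in S_j$. Then $(\mu,y,y')$ solves the system. Its minimal summands together consume at most the marking $(z,y)$, so they can be fired one after the other, leading to $(z',y')$.

Now take the disjoint union of these nets over all bands. Let $R$ be the set of pairs of markings whose $j$-th components are $(\alpha_j(n),y_j)$ and $(\omega_j(n),y_j')$, where $\Phi(n)$ holds and $y_j$ witnesses $\alpha_j(n)\in S_j$. The condition of Lemma 7 holds iff the second marking of some pair in $R$ is reachable from the first.

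The set $R$ is Presburger-definable, so we can split it into linear sets in elementary time. Each of them gives one reachability question for a net with two copies of every place and three phases. The first phase starts from the base pair and adds periods. The second fires transitions on the first copy. The third removes tokens from both copies of a place simultaneously, and has to empty both copies. Petri net reachability is in Ackermann [Leroux and Schmitz, 2019], and we solve elementarily many instances of elementary size. ∎

We can now state the classification.

**Theorem 10.** *Let $\Gamma$ be a fixed finite set of Presburger quantifiers. Over finitely branching interpretations, and with numbers in binary, local consistency in G-IALCQ$[\Gamma]$ is*

1. *ExpTime-complete if all members of $\Gamma$ are threshold quantifiers;*
2. *NExpTime-complete if all are tame, but not all are threshold quantifiers;*
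3. *Ackermann-hard if some member is not tame.*

*In case 3, the problem is Ackermann-complete if all members of $\Gamma$ are conjunctive. The lower bounds in cases 2 and 3 hold for an empty TBox and a single assertion $\langle a{:}C\ge1\rangle$, where $C$ has role depth one.*

*Proof.* In case 1, first name all concepts inside terms by fresh concept names, using two GCIs for each. Lemma 1 expresses $Q(\bar t)$ by finitely many concepts $t\ge c$, where $c$ is bounded by a constant depending only on $\Gamma$.

For $t=b+\sum_ia_i\cdot\#r_i.C_i$, consider the tuples $(n_i)$ with $\sum_in_i\le c$ and $b+\sum_ia_in_i\ge c$. There are polynomially many. For each, form the conjunction of all ${\ge}n_i\,r_i.C_i$ with $n_i>0$. The disjunction of these concepts has value at least $p$ iff $t[p]\ge c$, so it is equivalent to $t\ge c$.

This is a polynomial reduction to local consistency in G-IALCQ, which is ExpTime-complete [Borgwardt and Peñaloza, 2015]. That result covers binary numbers, since the underlying bound for ALCQ does [Tobies, 2001].

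In case 2, hardness follows from Lemmas 2(a) and 4. For membership, guess the set $W$ of Lemma 6 and check the ABox condition. By Lemmas 7 and 8, the remaining condition for each type is an existential Presburger sentence of exponential size. Its variables are $n$ and the configurations and step vectors of the runs. All these sentences can be verified in nondeterministic exponential time.

In case 3, hardness follows from Lemmas 2(b) and 5, applied to machines without zero tests. The upper bound for conjunctive quantifiers follows from Lemmas 6, 7, and 9 by trying all sets $W$. ∎

The quantifier $\le$ is conjunctive, and both $\le$ and $\mathsf{Min}$ express $\approx$ without sums or coefficients. Lemma 5 and the same upper bound therefore yield our last result.

**Theorem 11.** *Over finitely branching interpretations, local consistency is Ackermann-complete in G-IALCQ$[\{\le\}]$ and undecidable in G-IALCQ$[\{\mathsf{Min}\}]$. Both lower bounds hold for an empty TBox and a single assertion of role depth one, with one role name and only terms of the form $\#r.C$.*

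## 5 Conclusions

We have classified the extensions of G-IALCQ by fixed finite sets of Presburger quantifiers, interpreted through the residuum over finitely branching models, with weighted terms and binary numbers. Unless ExpTime = NExpTime, a polynomial reduction to classical ALCQ exists exactly for the threshold quantifiers. In this sense, the result of Borgwardt and Peñaloza cannot be improved. Once the numbers of two kinds of successors can be compared by $\le$, there is not even a primitive recursive reduction to any logic with a primitive recursive decision procedure. Since both hardness proofs construct finite models, the lower bounds of Section 3 also apply to finite model reasoning.

Several questions remain open. We have shown that the third case contains both decidable and undecidable logics, but have not located the border between them. The NExpTime lower bound uses binary numbers, and the lower bounds for arbitrary quantifiers use weighted terms, so the classification may change without either. Finally, the counter machine encoding relies on the involutive negation to control role degrees. It would be interesting to know the complexity when only the residual negation is available.

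## References

- F. Baader. A new description logic with set constraints and cardinality constraints on role successors. In *Proc. FroCoS*, 2017.
- F. Baader, S. Borgwardt, F. De Bortoli, and P. Koopmann. Concrete domains meet expressive cardinality restrictions in description logics. In *Proc. CADE*, 2025. arXiv:2505.21103.
- F. Bobillo, M. Delgado, J. Gómez-Romero, and U. Straccia. Joining Gödel and Zadeh fuzzy logics in fuzzy description logics. *Int. J. of Uncertainty, Fuzziness and Knowledge-Based Systems*, 20(4), 2012.
- E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
- S. Borgwardt, F. Distel, and R. Peñaloza. Decidable Gödel description logics without the finitely-valued model property. In *Proc. KR*, 2014.
- S. Borgwardt and R. Peñaloza. Reasoning in infinitely valued G-IALCQ. arXiv:1509.08761, 2015.
- S. Borgwardt and R. Peñaloza. Algorithms for reasoning in very expressive description logics under infinitely valued Gödel semantics. *Int. J. of Approximate Reasoning*, 83, 2017.
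- W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *Proc. FOCS*, 2021.
- S. Demri and D. Lugiez. Complexity of modal logics with Presburger constraints. *J. of Applied Logic*, 8(3), 2010.
- S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. of Mathematics*, 16(2), 1966.
- S. Gottwald. A note on fuzzy cardinals. *Kybernetika*, 16(2), 1980.
- R. E. Greenwood and A. M. Gleason. Combinatorial relations and chromatic graphs. *Canadian J. of Mathematics*, 7, 1955.
- C. Haase. A survival guide to Presburger arithmetic. *ACM SIGLOG News*, 5(3), 2018.
- P. Hofman and S. Lasota. Linear equations with ordered data. In *Proc. CONCUR*, 2018. arXiv:1802.06660.
- C. Kupke, D. Pattinson, and L. Schröder. Coalgebraic reasoning with global assumptions in arithmetic modal logics. *ACM Trans. on Computational Logic*, 23(2), 2022. arXiv:2009.00971.
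- J. Leroux. The reachability problem for Petri nets is not primitive recursive. In *Proc. FOCS*, 2021.
- J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. In *Proc. LICS*, 2019.
- M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. In *Proc. RTA*, 1991.
- D. Sánchez and A. G. B. Tettamanzi. Fuzzy quantification in fuzzy description logics. In *Fuzzy Logic and the Semantic Web*. Elsevier, 2006.
- S. Schmitz. Complexity hierarchies beyond elementary. *ACM Trans. on Computation Theory*, 8(1), 2016.
- S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen, 2001.
- L. A. Zadeh. A computational approach to fuzzy quantifiers in natural languages. *Computers & Mathematics with Applications*, 9(1), 1983.
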